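\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\rafalgo{\textsc{RoundAndFlow}\xspace}
\def\raf{\textsc{RaF}\xspace}
\def\paf{\textsc{PaF}\xspace}
\def\cP{\mathcal P}
\DeclareMathOperator{\dv}{div}
\newcommand{\sh}[1]{\langle #1\rangle}

\title{Decentralized Multi-Robot Routing on Nearly Full Grids:\\
Tight Bounds in Terms of Vacancies and Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider labeled robots on an $m_1\times\dots\times m_k$ grid $G=(V,E)$, where $k\ge2$ is fixed, $m_1\ge\dots\ge m_k\ge2$, and $m_2$ exceeds a constant depending on $k$. If no robot is farther than $d$ from its goal, a central planner can route all robots in $O(d)$ steps, even on a full grid. We determine what is possible without such a planner, when each vertex has a processor that talks only to its neighbors and planning time is counted.

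Suppose that $d\ge2$ and $L\ge2$ are known, and that every box of side $L$ contains an empty vertex in both the initial and the goal configuration. Our deterministic protocol, \rafalgo, finishes in $O(d+\min\{L,m_2\})$ steps using $O(\log|V|)$-bit messages and memories. This is optimal up to a constant factor, even among randomized protocols with unbounded messages. On a full grid, advice can replace vacancies: for $Cd\le\tau\le m_2/C$, with $C$ a constant, a coordinator needs to broadcast $\Theta(\prod_i\lceil m_i/\tau\rceil)$ bits for the robots to finish in $\tau$ steps. On cubic grids we also obtain tight bounds for random vacancies and for deterministic protocols that are not told $d$.
\end{abstract}

\section{Introduction}
We study time-optimal multi-robot routing on dense grids when the plan has to be computed by local communication. Demaine et al.~\cite{demaine} in two dimensions, and Yu~\cite{yu} in every fixed dimension, proved that robots within distance $d$ of their goals can be routed with makespan $O(d)$. Both algorithms decompose a flow that spans the whole grid. We ask when this global step can be avoided, and how much global information is needed when it cannot.

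Throughout, the dimension $k\ge2$ is fixed, the second longest side $m_2$ exceeds a constant, and information travels one edge per step. We obtain the following results.
\begin{itemize}
\item Let $d,L\ge2$ be known, and let every box of side $L$ contain a vacancy at the start and at the end. The optimal time for planning and motion together is $\Theta(d+\min\{L,m_2\})$ (Theorems~\ref{t:upper} and~\ref{t:lower}). It is attained by \rafalgo (\raf), a deterministic protocol with logarithmic messages and memories. Thus, on grids with all sides at least $d$, a vacancy density of order $d^{-k}$ is enough for $O(d)$ time.
\item On a full grid with known $d\ge2$, finishing in $\tau$ steps takes $\Theta(\prod_i\lceil m_i/\tau\rceil)$ bits of broadcast advice, for $Cd\le\tau\le m_2/C$ (Theorems~\ref{t:upper} and~\ref{t:lower}). Up to constants, one bit per box of side $\tau$ does the same job as one vacancy per box.
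\item On a cubic grid of side $m$, if each robot of a full instance is removed with a fixed probability $\rho\in(0,\frac12]$ and $d\ge2$ is known, the optimal time is $\Theta(d+(\log m)^{1/k})$ (Theorem~\ref{t:random}). If only $L$ is known, the optimal deterministic time is $\Theta(\min\{m,dL^k\})$ (Theorem~\ref{t:unknown}).
\item Simulated sequentially, \raf solves full instances with makespan $O(d)$ in $O(d|V|)$ time (Corollary~\ref{c:seq}). The bound in~\cite{yu} is $O(d^k|V|)$.
\end{itemize}

For an automated storage system, the first result means that a vanishing fraction of well-spread empty places removes the need for a central planner. The response time then does not depend on the size of the facility. It is within a constant factor of the optimal makespan whenever $d$ and $L$ are at most a constant times the longest trip. For mesh networks, \raf routes such partial permutations on-line while holding at most one packet at each node.

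\textbf{Related work}.
Our starting point is the \textsc{PartitionAndFlow} (\paf) algorithm of~\cite{yu}. From it and from~\cite{demaine} we take the partition into cells, the net flow between cells, and the removal of diagonal moves. Later makespan bounds for random instances~\cite{guo}, polyominoes~\cite{polyomino} and other graphs~\cite{mcmanamon} also use centralized planning. Fekete et al.~\cite{connected} treat connected swarms, sketch how parts of the computation could be distributed, and leave distributed implementation as future work. On-line mesh routing in $O(d)$ steps is classical when nodes have queues~\cite{rajasekaran,cheung}, which amounts to having spare room at every vertex.

Our lower bounds hold in the LOCAL model~\cite{linial}, with advice in the spirit of~\cite{advice}. Several coloring and orientation problems on grids are known to be global in that model~\cite{lcl}. The view of flux as a conserved, locally computable quantity is familiar from the index theory of cellular automata~\cite{index}. We combine it with a version of the linearity test of Blum, Luby and Rubinfeld~\cite{blr}.

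\textbf{Organization}.
Section~\ref{s:prelim} defines the model, and Section~\ref{s:sub} develops two subroutines. Section~\ref{s:sketch} sketches \raf, and Section~\ref{s:details} gives the details. Section~\ref{s:lower} proves the matching lower bounds. Section~\ref{s:cubic} treats random vacancies and unknown distances, and Section~\ref{s:disc} discusses limitations.

\section{Preliminaries}\label{s:prelim}
Let $G=(V,E)$ be the grid with vertex set $\prod_{i=1}^k\{1,\dots,m_i\}$, where $m_1\ge\dots\ge m_k\ge2$. All constants may depend on $k\ge2$. We fix
\[
K=6k+2,\qquad P=2kK+1,\qquad B=2P+K+1,
\]
and always assume $m_2\ge B$. A \emph{box} is a product of intervals.

Robots occupy distinct vertices. In one step each robot waits or crosses an edge. No two robots may end the step on the same vertex or cross an edge in opposite directions. An instance $p=(G,X_I,X_G)$ gives the initial and goal positions, and $d_g(p)$ is the largest distance from a robot to its goal. The instance is \emph{full} if it has $|V|$ robots.

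An \emph{$L$-box} is a box with sides $\min\{L,m_i\}$. An instance has \emph{spacing $L$} if every $L$-box contains a vertex that is vacant in $X_I$ and a vertex that is vacant in $X_G$. Let $\cP(d,L)$ be the class of instances with $d_g\le d$ and spacing $L$. The class $\cP(d,\infty)$ has no condition on vacancies. We always take $L\ge2$ and $1\le d\le\operatorname{diam}(G)$.

In a \emph{protocol}, each vertex has a processor. Initially it knows its coordinates, the side lengths, the parameters of the class, and the goal of the robot on it, if there is one. In each step it exchanges messages with its neighbors and directs the robot on it. The protocol \emph{solves} an instance in $\tau$ steps if the motion is legal and all robots are at their goals from time $\tau$ on.

A protocol is \emph{light} if it is deterministic, its messages and memories have $O(\log|V|)$ bits, and each processor performs $O(1)$ arithmetic operations per step. \emph{Advice} is a string of $b$ bits that may depend on the whole instance and that every processor can read. All our upper bounds use light protocols. The lower bounds allow unlimited messages, memory and computation.

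We often split an integer $a$ into $n$ nearly equal \emph{shares}
\[
\sh a^n_j=\lfloor ja/n\rfloor-\lfloor(j-1)a/n\rfloor,\qquad 1\le j\le n.
\]
Each share is $\lfloor a/n\rfloor$ or $\lceil a/n\rceil$, and the first $j$ shares sum to $\lfloor ja/n\rfloor$.

\section{Two Local Subroutines}\label{s:sub}
The first subroutine rearranges a box. It is bitonic sorting on a mesh~\cite{batcher,thompson}, carried out with legal robot moves.

\begin{lemma}[Box Routing]\label{l:box}
Let $U$ be a box whose sides lie between $2$ and $\ell$, two of them being at least $3$. In $O(\ell)$ steps, a light protocol confined to $U$ can sort one record per vertex. It can also move the contents of $U$ by any permutation of $U$, provided that each vertex knows its image.
\end{lemma}
\begin{proof}
Treat vacancies as robots, since erasing robots keeps a plan legal. Every edge of $U$ lies in a $3\times2$ subgrid, on which any permutation takes $O(1)$ steps~\cite[Section 3]{yu}. By handling the edges in $O(1)$ periodic classes, we can perform any set of disjoint adjacent swaps in $O(1)$ steps. Odd-even transposition sort then permutes disjoint straight segments of length $s$ in $O(s)$ steps.

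Consider first a sub-box whose sides are powers of two. Number its vertices by listing the bits of all coordinates in order of increasing weight, and let $s_\beta$ be the weight of the $\beta$-th bit within its coordinate. Bitonic sort compares across bit $\beta$, for $\alpha=1,2,\dots$ and $\beta=\alpha,\dots,1$. Such a stage permutes disjoint segments of length $2s_\beta$, so it is computed and executed in $O(s_\beta)$ steps. Each weight occurs at most $k$ times, so the total is $O(\ell)$. Sorting by destination realizes any permutation of the sub-box.

For $U$ itself, split each side of length $n$ into $\min\{4,n\}$ nearly equal intervals. This gives $O(1)$ pieces of comparable size. Order them so that consecutive pieces are adjacent, and number the vertices piece by piece. Two consecutive pieces lie in a sub-box with power-of-two sides. We can therefore sort their contents, by first computing ranks and then applying a permutation that fixes the rest of the sub-box. If the smallest piece has $s$ vertices, a sweep over all consecutive pairs puts the next $s$ largest keys in their final places. Hence $O(1)$ sweeps sort $U$.
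\end{proof}

Counting, ranking and broadcasting in $U$ take $O(\ell)$ steps, using prefix sums along the axes. By matching ranks, we can thus exchange two marked sets of equal size, or bring marked robots to prescribed vertices, in $O(\ell)$ steps.

The second subroutine moves robots throughout the grid at once. Call dimension $i$ \emph{wide} if $m_i\ge B$, so that dimensions $1$ and $2$ are wide. Cut each wide side into $\lfloor m_i/B\rfloor$ intervals with lengths in $[B,2B)$, and leave the other sides whole. The resulting boxes are \emph{blocks}, and they form a grid called the \emph{block graph}. Each vertex will hold a \emph{token} or a \emph{hole}. A token is a robot or a vacancy that we treat as a robot. A hole is any other vacancy.

\begin{lemma}[Block Flow]\label{l:block}
Suppose that each block has at most one hole. Let $\varphi$ be an integer flow on the block graph with $|\varphi|\le K$. Suppose that, for each block, the number of holes plus the net outflow is $0$ or $1$. If each block knows $\varphi$ on its edges, a light protocol can execute $\varphi$ in $O(1)$ steps. That is, it sends the prescribed number of tokens along each edge, and every token stays in its block or moves to an adjacent one.
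\end{lemma}
\begin{proof}
On each block face perpendicular to a wide dimension, fix $K+1$ vertices, called \emph{gates}. Choose them to avoid the first and last $P$ positions of the block in every other wide dimension, and so that the gates on touching faces are adjacent. This is possible because $B=2P+K+1$. The \emph{stub} of a gate is the straight path of $P$ vertices that starts at the gate and points into the block. The stubs are pairwise disjoint.

Any two disjoint sets of $r\le P$ gates of a block are joined by $r$ disjoint paths inside the block. Indeed, delete a set $S$ of fewer than $r$ vertices. In each of the two sets, some gate has its whole stub left. That stub meets $P$ parallel slices of the block, and one of them avoids $S$. All slices that avoid $S$ and are perpendicular to wide dimensions lie in one component. This is because each wide dimension has such a slice, and slices in different dimensions intersect. So $S$ does not separate the two sets, and Menger's theorem applies.

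On a face with flow $a$, use the first $|a|$ gates, as entrances or exits according to the direction of the flow. Let $v$ be a fixed $(K+1)$-st gate of the block, and move the hole to $v$ if there is one. If the net outflow is $1$, count $v$ as an entrance. If it is $-1$, count $v$ as an exit; in this case $v$ holds the hole. Link the entrances to the exits by disjoint paths, which takes $O(1)$ time since blocks have bounded size.

In one common step, the contents of all paths advance by one vertex, and the token at each exit other than $v$ crosses to the adjacent entrance. Every vertex that is entered is either vacated or held a hole, and no vertex is entered twice. No edge is used in both directions. So the step is legal, and it executes $\varphi$.
\end{proof}

\section{From Global Flows to Local Decisions: A Solution Sketch}\label{s:sketch}
This section is informal. The proofs follow in Section~\ref{s:details}.

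\subsection{The Difficulty}
Divide the grid into cells of side $\ell\gg d$, and let $f(e)$ be the net number of robots that must cross the face $e$ between two cells. This number can be computed locally and can be of order $d\ell^{k-1}$. A face passes only about $\ell^{k-1}$ robots per step, so $f$ has to be spread over $T=\Theta(d)$ steps. In a full grid, the portion sent in each step must be an integer circulation. \paf finds these portions by global matching computations.

The flow $f/T$ is a circulation and is known locally, but it is fractional. Rounding each face separately makes it integral and destroys conservation. Section~\ref{s:lower} shows that no local rule avoids this problem.

One could instead exchange incoming robots directly with vacancies. That needs about $d\ell^{k-1}$ vacancies per cell, which forces $\ell$ to be of order $dL^k$.

\subsection{Sketch of \rafalgo}
\raf rounds the \emph{cumulative} flow. By round $t$, a net total of $\lfloor tf(e)/T\rfloor$ tokens has crossed $e$. The error in a cell then stays below $k$ at all times, however large $d$ and $\ell$ are. So $k-1$ vacancies per cell are enough to absorb it.

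Two problems remain. First, a round must take $O(1)$ steps, although it moves many tokens through each cell and the few vacancies have to be in the right places. We express each round as an explicit bounded flow on the block graph and apply Lemma~\ref{l:block}. Second, the right robots must change cells. We let the flow carry robots that did not need to move. Afterwards, equally many robots want to cross each face in the two directions, and local exchanges finish the job.

The protocol has five phases.
\begin{enumerate}
\item Compute the net flow $f$ between cells.
\item Reroute robots so that each has to cross at most one face.
\item Park the robots that have to cross a face in the middle of their cells.
\item Execute the rounded flow, using the other robots.
\item Exchange robots across each face, and then sort each cell.
\end{enumerate}

\section{\rafalgo: the Details}\label{s:details}
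This section proves the upper bounds. Write $N_\tau=\prod_{i=1}^k\lceil m_i/\tau\rceil$.

\begin{theorem}\label{t:upper}
There is a constant $C=C(k)$ for which the following hold.
\begin{enumerate}
\item[(a)] Given $d$ and $L\le\infty$, a light protocol solves every instance of $\cP(d,L)$ in $O(d+\min\{L,m_2\})$ steps.
\item[(b)] Given $d$ and $\tau\ge Cd$, a light protocol with $O(N_\tau)$ bits of advice solves every full instance with $d_g\le d$ in $\tau$ steps.
\end{enumerate}
\end{theorem}

Let $T$ be the least power of two with $T\ge2k\,3^k(12B)^{k-1}d$. Let $w\ge T+2k$ be an integer, to be chosen later. A dimension is \emph{cut} if the block graph has length at least $6w$ along it. The cut dimensions are $1,\dots,\kappa$ for some $\kappa\le k$. If $\kappa=0$, Lemma~\ref{l:box} solves the instance in $O(w)$ steps. So assume $\kappa\ge1$.

Along each cut dimension, group the blocks into runs with lengths in $[3w,6w)$. Along each other dimension, use a single run. Products of runs are \emph{cells}. The \emph{core} of a cell consists of the blocks in positions $w+1,\dots,2w$ along the cut dimensions, and in all positions along the others. Every core is a $w_1\times\dots\times w_k$ array of blocks, with $w_i=w$ for $i\le\kappa$. Put
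\[
\lambda=w_2\cdots w_k,
\]
so that a core has $w\lambda$ blocks.

The \emph{home} of a robot is the cell that contains its goal. Cells are longer than $d$ along the cut dimensions, so the home differs from the starting cell by at most one in each coordinate. The \emph{route} of a robot is the sequence of cells that leads to its home by correcting coordinates in increasing order. Orient each face between two cells in the positive direction. Let $f(e)$ be the net number of routes that cross the face $e$, and let $\dv f(c)$ be the net outflow from the cell $c$.

A robot with a nontrivial route that visits $c$ starts in one of $3^k$ cells. It starts within $d$ layers of one of at most $2k$ faces of that cell, and each layer has at most $(12B)^{k-1}\lambda$ vertices. Hence
\begin{equation}\label{e:traffic}
\text{at most $T\lambda$ nontrivial routes visit any cell.}
\end{equation}
In particular, $|f(e)|\le T\lambda$ and $|\dv f(c)|\le T\lambda$. Each cell counts its robots by home and shares these counts with the surrounding cells. After $O(w)$ steps, every processor knows $f$ on the faces of its cell.

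Suppose that $H_0(c)$ vacancies of $c$ are designated as holes, and that its other vacancies become tokens with home $c$. A \emph{schedule} is a sequence of integer flows $0=F_0,F_1,\dots,F_{T'}=f$ between cells, with $T'\le w$, such that
\[
|F_t(e)-F_{t-1}(e)|\le\lambda
\qquad\text{and}\qquad
0\le H_t(c):=H_0(c)+\dv F_t(c)\le w\lambda .
\]
We also require that, after $O(w)$ steps of preparation, each processor can evaluate $F_t$ on the faces of its cell, and $H_t$, with $O(1)$ operations.

\begin{lemma}[Rounding]\label{l:round}
The holes can be designated so that a schedule exists in each of the following cases.
\begin{enumerate}
\item[(a)] Every cell has at least $\kappa-1$ vacancies in both $X_I$ and $X_G$.
\item[(b)] The instance is full, $\kappa\ge2$, and one bit of advice is given for each face.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $c$ have $a_0$ vacancies in $X_I$. It then has $a_1=a_0+\dv f(c)$ vacancies in $X_G$. Set
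\[
H_0(c)=a_0-\min\{a_0,a_1\}+\kappa-1\le a_0,\qquad
F_t(e)=\lfloor tf(e)/T\rfloor\quad(0\le t\le T).
\]
The increments have absolute value at most $\lambda$, since $|f(e)|\le T\lambda$. Both $H_0(c)$ and $H_T(c)$ lie in $[\kappa-1,\kappa-1+T\lambda]$. So does their convex combination $H_0(c)+\frac tT\dv f(c)$.

The cell has at most $\kappa$ outgoing faces and at most $\kappa$ incoming faces, and each floor loses less than $1$. Thus $H_t(c)$ differs from this convex combination by less than $\kappa$. It follows that $-1<H_t(c)<T\lambda+2\kappa\le w\lambda$.

(b) Here $H_0=0$ and $f$ is a circulation. The edges on which an integer circulation is odd form a graph with even degrees. Split that graph into cycles, add a unit circulation around each cycle, and halve the result. This replaces each value $a$ by $\lfloor a/2\rfloor$ or $\lceil a/2\rceil$. After $\log_2T$ repetitions, starting from $f$, we have an integer circulation $g$ with $g(e)\in\{\lfloor f(e)/T\rfloor,\lceil f(e)/T\rceil\}$. The advice says which of the two values is taken.

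Let $F_t=tg$ for $t\le T$, and let $F_{T+1}=f$. Then every $H_t$ is zero and $|g|\le\lambda$. Also $|f-Tg|<T\le w\le\lambda$, where the last inequality uses $\kappa\ge2$.
\end{proof}

A token that is in its home cell is a \emph{resident}, and any other token is a \emph{mover}. The next lemma is a form of the diagonal rerouting in~\cite{yu}.

\begin{lemma}[Rerouting]\label{l:relay}
Suppose that $H_0\le w\lambda$. In $O(w)$ steps, a light protocol can make the route of every mover cross a single face. The flow $f$ and the numbers of holes do not change, and each cell contains at most $T\lambda$ movers.
\end{lemma}
\begin{proof}
Do the following for $i=1,\dots,\kappa-1$. Consider the tokens whose current route has at least two steps and begins with a step from $c$ to $c'$ along dimension $i$. Exchange them with equally many residents of $c'$. This uses Lemma~\ref{l:box} on $c\cup c'$, and the pairs of cells are handled in $O(1)$ classes of disjoint pairs.

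Each exchange hands the first step of a route to the displaced resident. The multiset of all route steps is therefore unchanged. So $f$ is unchanged, and by~\eqref{e:traffic} no cell ever holds more than $T\lambda$ movers. A cell has at least $3w\lambda B^2$ vertices and at most $w\lambda$ holes, so it always has the $T\lambda$ residents that may be needed.

After iteration $i$, every route with two or more steps uses only dimensions greater than $i$. After iteration $\kappa-1$, no such route is left.
\end{proof}

To execute a schedule, give the blocks of each core local coordinates in $\prod_i\{1,\dots,w_i\}$. The $\lambda$ blocks with first coordinate $1$ are \emph{hubs}. Number them $1,\dots,\lambda$ along a snake-shaped Hamiltonian path, the \emph{spine}, in the same way in every cell. The \emph{store} of a hub is the line of $w$ core blocks along dimension $1$ that starts at the hub.

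For the rest of this section, write $\sh a_j=\sh a^\lambda_j$. The $H\le w\lambda$ holes of a cell are in \emph{standard position} if, for every $j$, the first $\sh H_j$ blocks of store $j$ contain one hole each.

\begin{lemma}[Flow Execution]\label{l:flow}
Suppose that a schedule is given and that the holes are in standard position. In $O(w)$ steps, a light protocol can move the tokens so that
\begin{enumerate}
\item[(i)] the net number of tokens that cross each face $e$ is $f(e)$;
\item[(ii)] no token crosses two different faces; and
\item[(iii)] no token that starts in a core leaves its cell.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ be a face from $c$ to $c'$, perpendicular to dimension $i$. For each $j$ we join hub $j$ of $c$ to hub $j$ of $c'$ by a path of blocks, called a \emph{lane}. If $i=1$, the lane is straight. Otherwise, let the hub have coordinates $(1,y_2,\dots,y_k)$. The lane runs along dimension $1$ to $(y_i,y_2,\dots,y_k)$. It continues along dimension $i$ to the block with the same local coordinates in $c'$, and returns along dimension $1$ to the hub.

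The line that contains an edge of a lane determines the index $j$. An edge along a dimension $i\ge2$ therefore lies on at most one lane, and an edge along dimension $1$ lies on at most $2k$ lanes.

In round $t$, put $g=F_t-F_{t-1}$. Define a flow $\varphi_t$ on the block graph as the sum of three parts.

\emph{Lanes.} Lane $j$ of face $e$ carries $\sh{g(e)}_j\in\{-1,0,1\}$. This contributes at most $2k$ to any edge.

\emph{Stores.} Compare the standard positions of $H_{t-1}(c)$ holes and of $H_t(c)$ holes. A block that is to gain a hole sends one unit along its store to the hub. A block that is to lose a hole receives one unit from the hub. We have $|H_t-H_{t-1}|\le2k\lambda$, so the corresponding shares differ by at most $2k+1$. This bounds the contribution to any edge.

\emph{Spine.} Let $\sigma_e=1$ for the incoming faces of $c$ and $\sigma_e=-1$ for the outgoing ones. The first two parts leave hubs $1,\dots,j$ with a total surplus of
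\[
\sum_e\sigma_e\Big\lfloor\frac{jg(e)}\lambda\Big\rfloor
+\Big\lfloor\frac{jH_t(c)}\lambda\Big\rfloor
-\Big\lfloor\frac{jH_{t-1}(c)}\lambda\Big\rfloor .
\]
Send this amount from hub $j$ to hub $j+1$. Without the floors the expression is zero, because $H_t-H_{t-1}=\dv g$. So it vanishes for $j=\lambda$, and its absolute value is at most $2k+1$ for every $j$.

Altogether $|\varphi_t|\le6k+2=K$. The net outflow is $1$ at blocks that gain a hole, $-1$ at blocks that lose one, and $0$ elsewhere. Each block evaluates $\varphi_t$ on its edges with $O(1)$ operations. By Lemma~\ref{l:block}, the round takes $O(1)$ steps, and it leaves the holes in standard position. Summing over the $T'\le w$ rounds gives (i).

A token moves by at most one block per round, and leaving a cell from its core takes more than $w$ such moves. This gives (iii). A token that crosses a face perpendicular to dimension $i$ is on a lane, so it is within the range of the core in all other dimensions. Within $w$ rounds it cannot cross a face perpendicular to one of those dimensions. The other faces perpendicular to dimension $i$ are at least $3w$ blocks away. This gives (ii).
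\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We first show that a schedule yields a solution in $O(w)$ steps. Each phase has a fixed time budget, so the cells stay synchronized. Apply Lemma~\ref{l:relay}. In each cell, use Lemma~\ref{l:box} to put the holes in standard position and the at most $T\lambda$ movers in the core. Then apply Lemma~\ref{l:flow}.

Consider a face $e$ from $c$ to $c'$. Before the flow was executed, $\alpha$ movers had to cross $e$ forward and $\beta$ had to cross it backward, where $\alpha-\beta=f(e)$. By (iii), they are still in their cells. The flow has left $\alpha'$ former residents of $c$ in $c'$, and $\beta'$ former residents of $c'$ in $c$. By (i) and (ii), $\alpha'-\beta'=f(e)$, and every displaced resident is of this form for some face.

Now $\alpha+\beta'$ tokens in $c$ have home $c'$, and $\beta+\alpha'$ tokens in $c'$ have home $c$. These numbers are equal, so we exchange the two sets. Once this is done for all faces, in $2\kappa$ classes, every robot is in its home cell. A last application of Lemma~\ref{l:box} in each cell solves the instance.

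For (a) with $L\le m_2$, take $w=T+2k+kL$. Every cell contains $k$ disjoint $L$-boxes, so Lemma~\ref{l:round}(a) applies. For $L>m_2$, take $w=T+2k+m_2$. Then $\kappa\le1$, and no vacancies are needed.

For (b), take $w=\lfloor\tau/C'\rfloor$, where $C'w$ bounds the number of steps above. This satisfies $w\ge T+2k$ if $C$ is large. If $\kappa\le1$, no advice is needed. Otherwise apply Lemma~\ref{l:round}(b) to the $O(N_\tau)$ faces.
\end{proof}

\begin{corollary}\label{c:seq}
For a full instance $p$ with $d_g(p)\ge1$, a plan of makespan $O(d_g(p))$ can be computed sequentially in $O(d_g(p)|V|)$ time.
\end{corollary}
\begin{proof}
Take $d=d_g(p)$ and $\tau=Cd$. The advice is computed by $\log_2T$ halvings, each in linear time. Then simulate $|V|$ processors for $O(d)$ steps.
\end{proof}

\section{Matching Lower Bounds}\label{s:lower}
We now show that both parts of Theorem~\ref{t:upper} are tight.

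\begin{theorem}\label{t:lower}
There is a constant $C=C(k)$ such that the following hold for all $d\ge2$. They apply to randomized protocols, with shared randomness, that succeed with probability at least $\frac12$ on each instance.
\begin{enumerate}
\item[(a)] Without advice, solving $\cP(d,L)$ requires $\Omega(d+\min\{L,m_2\})$ steps.
\item[(b)] Solving all full instances with $d_g\le d$ in $\tau\le m_2/C$ steps requires $\Omega(N_\tau)$ bits of advice.
\end{enumerate}
\end{theorem}

From now on, neighborhoods are measured in the $\ell_\infty$ distance. The \emph{view} of a robot consists of the starts and goals of the robots that start within distance $R$ of it. An \emph{$R$-local rule} assigns each robot a walk of $R$ steps, with waits allowed, as a function of its start and its view.

Fix the advice and the random bits of a protocol. In a legal run, the first $\tau$ moves of a robot are determined by the input within distance $2\tau$ of its start. So there is a $2\tau$-local rule that solves every instance that the protocol solves in $\tau$ steps. On views that occur in no such instance, we define the rule arbitrarily.

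\subsection{The Hard Instances}
Let $W=12kR$. Write $z$ and $\xi$ for the first two coordinates, suitably translated. Let $Y$ be a box in the other coordinates with sides $\min\{W,m_i\}$, and let $\Lambda=|Y|$, so that $\Lambda=1$ if $k=2$. Number the points of $Y$ along a Hamiltonian path, and call the corresponding $(z,\xi)$-planes \emph{layers}. A \emph{column} is a line along $z$.

The \emph{windows} $A_1$, $A_2$ and $A_3$ consist of the columns in these layers with $\xi$ in $[1,W]$, $[2W+1,3W]$ and $[4W+1,6W]$, respectively. Put
\[
\Gamma=[-8W,8W]\times[1,7W]\times Y,\qquad
I=\{-2W\Lambda,\dots,2W\Lambda-1\},\qquad M=|I|=4W\Lambda .
\]

\begin{lemma}[Three Streams]\label{l:gadget}
For all $x,y\in I$ there is a permutation $\pi_{x,y}$ of $\Gamma$ with the following properties. It moves each vertex by grid distance at most $2$. In the strip $|z|\le W-2$, it shifts each column along itself and fixes all columns outside the windows. The shifts in $A_1$, $A_2$ and $A_3$ depend only on $x$, on $y$ and on $x-y$, respectively. The shifts in $A_1$ sum to $x$.
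\end{lemma}
\begin{proof}
In layer $j$, choose shifts $u(\xi)\in\{-2,\dots,2\}$ by a fixed rule so that their sums over the three windows are $\sh x^\Lambda_j$, $-\sh y^\Lambda_j$ and $-\sh{x-y}^\Lambda_j$. The windows are wide enough for this. The total in layer $j$ is $\varepsilon_j-\varepsilon_{j-1}$, where
\[
\varepsilon_j=\lfloor jx/\Lambda\rfloor-\lfloor jy/\Lambda\rfloor-\lfloor j(x-y)/\Lambda\rfloor\in\{0,1\},\qquad\varepsilon_0=\varepsilon_\Lambda=0 .
\]
For each $j$ with $\varepsilon_j=1$, add two auxiliary shifts at $\xi=6W+1+(j\bmod2)$, namely $-1$ in layer $j$ and $+1$ in layer $j+1$. The shifts in every layer now sum to zero.

Fix a layer, and let $S$ be the sequence of prefix sums of $u$. Put $u_1(\xi)=\lfloor S(\xi)/2\rfloor-\lfloor S(\xi-1)/2\rfloor$ and $u_2=u-u_1$. Each of $u_1$ and $u_2$ takes values in $\{-1,0,1\}$ and sums to zero.

For $r=1,2$, take a non-crossing matching between the $+1$ positions and the $-1$ positions of $u_r$. For a matched pair $\xi<\xi'$, take the boundary of the rectangle $[-h,h]\times[\xi,\xi']$, where $h=W+\xi'-\xi$. Orient it so that $z$ increases along the $+1$ column. Nested pairs give strictly nested rectangles, so these cycles are disjoint. Let $\rho_r$ advance all of them by one step. Then $\rho_2\rho_1$ moves each vertex by at most $2$, and it maps $(z,\xi)$ to $(z+u(\xi),\xi)$ whenever $|z|\le W-1$.

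It remains to remove the auxiliary shifts from the strip. Let $a$ and $a'$ be a pair of auxiliary columns, with shifts $+1$ and $-1$. They are adjacent. Redefine the map to fix their vertices with $|z|\le W-2$, to send $a$ to $a'$ at height $-(W-1)$, and to send $a'$ to $a$ at height $W-1$. The redefined vertices have the same set of images as before, so the map is still a permutation.
\end{proof}

A \emph{gadget} is a translate of $\Gamma$, and its \emph{region} is its $2W$-neighborhood in $G$. A region has sides at most $21W$. Given gadgets with disjoint regions, we draw a full instance as follows. For each gadget independently, choose $(x,y)\in I^2$ uniformly and assign the goals by $\pi_{x,y}$. All other robots start at their goals. Every such instance has $d_g\le2$.

\subsection{Conservation Forces Linearity}
Fix an $R$-local rule and one gadget. Let $\Omega$ be the set of vertices within distance $W$ of $\Gamma$ that have $z\le0$. For an edge $e$ that leaves $\Omega$, let $\chi(e)\in\mathbb Z^R$ list, step by step, the net number of robots that cross $e$ outward. This vector depends only on the input within distance $2R$ of $e$.

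Let $E_r$ be the set of edges from $z=0$ to $z=1$ whose column is within distance $2R$ of $A_r$. By Lemma~\ref{l:gadget}, the values of $\chi$ on $E_1$, $E_2$ and $E_3$ depend only on $x$, on $y$ and on $x-y$, respectively. Near every other edge that leaves $\Omega$, all robots start at their goals, so $\chi$ is constant there.

Let $\Phi_1(x)$ and $\Phi_2(y)$ be the sums of $\chi$ over $E_1$ and $E_2$. Let $\Phi_3(x-y)$ be the sum over all remaining edges that leave $\Omega$. Note that
\begin{equation}\label{e:cap}
|E_1|\le W\Lambda\,(1+4R/W)^{k-1}<e^{1/3}W\Lambda<\tfrac32W\Lambda .
\end{equation}

A \emph{fault} is a robot that misses its goal, or a pair of robots that are on the same vertex at the same time.

\begin{lemma}\label{l:necessary}
There is an integer $c_0$, independent of the parameters of all gadgets, with the following property. Suppose that the robots starting in the region have no fault, and that $\Omega$ is fully occupied at all times. Then
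\begin{equation}\label{e:test}
\Phi_1(x)+\Phi_2(y)+\Phi_3(x-y)=0,\qquad
\|\Phi_1(x)\|_\infty\le|E_1|,\qquad
\sum_{t=1}^R\Phi_1(x)_t=x+c_0 .
\end{equation}
\end{lemma}
\begin{proof}
Only robots from the region can reach $\Omega$. So $\Omega$ always holds exactly $|\Omega|$ robots, which gives the first condition. In one step, an edge is crossed at most once in each direction, which gives the second.

The third sum is the total net number of crossings of $E_1$. Consider a robot that can reach $E_1$ and starts more than $R$ from $A_1$. Its view does not depend on the parameters, so all such robots together contribute a constant $c_0$. A robot that starts within $R$ of $A_1$ can pass between $z\le0$ and $z\ge1$ only through $E_1$. Its contribution is therefore determined by its start and its goal. These contributions add up to the sum of the shifts in $A_1$, which is $x$.
\end{proof}

Call a pair $(x,y)$, or a gadget that has drawn it, \emph{consistent} if \eqref{e:test} holds.

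\begin{lemma}[Linearity]\label{l:linear}
More than $M^2/100$ of the pairs in $I^2$ are inconsistent.
\end{lemma}
\begin{proof}
Suppose not. For $1\le s\le3M/4$, let $I_s=\{x\in I:x+s\in I\}$, so that $|I_s|\ge M/4$. There are at most $M^2/50$ pairs $(x,y)\in I_s^2$ for which $(x,y)$ or $(x+s,y+s)$ is inconsistent. Hence some $y_s\in I_s$ occurs in at most $0.08M$ of these pairs. Call $x\in I_s$ \emph{$s$-good} if $(x,y_s)$ and $(x+s,y_s+s)$ are both consistent. For such $x$, the $\Phi_3$ terms cancel, and
\[
\Phi_1(x+s)-\Phi_1(x)=\Phi_2(y_s)-\Phi_2(y_s+s)=:\Delta(s).
\]
Good values of $x$ exist for every $s$. So \eqref{e:test} shows that the entries of $\Delta(s)$ sum to $s$, and that $\|\Delta(s)\|_\infty\le2|E_1|$.

Let $s<3M/4$. Since $3\cdot0.08M<M/4$, there is an $x\in I_{s+1}$ such that $x$ is $s$-good, $x+s$ is $1$-good, and $x$ is $(s+1)$-good. Hence $\Delta(s+1)=\Delta(s)+\Delta(1)$, and by induction $\Delta(3M/4)=3W\Lambda\,\Delta(1)$.

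The vector $\Delta(1)$ is integral and nonzero, because its entries sum to $1$. Thus $3W\Lambda\le2|E_1|$, which contradicts~\eqref{e:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let the protocol take $\tau$ steps, and put $R=2\tau$. If $m_2\ge21W$, the grid contains
\[
N=\prod_i\max\{1,\lfloor m_i/(21W)\rfloor\}=\Omega(N_\tau)
\]
gadgets with disjoint regions. If a fixed rule has no fault on a full instance, then the grid stays fully occupied, and every gadget is consistent by Lemma~\ref{l:necessary}. The gadgets are consistent independently of each other. By Lemma~\ref{l:linear}, the rule is fault-free with probability at most $0.99^N$.

(b) Fix the random bits, and take a union bound over the $2^b$ advice strings. Averaging over the random bits gives $\frac12\le2^b\,0.99^N$. If $C$ is large, then so is $N$, and therefore $b=\Omega(N_\tau)$.

(a) A single robot at distance $d$ from its goal shows that $\tau\ge d$. Let $L'=\min\{L,m_2\}$, and suppose that $R\le cL'$ for a small constant $c>0$. Draw a full instance as above. Then delete the robots that start on an independent, uniformly random translate of the lattice with periods $\min\{L'-4,m_i\}$.

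Goals are within distance $2$ of starts. So every $L'$-box contains both the start and the goal of some deleted robot, and the new instance belongs to $\cP(2,L')\subseteq\cP(d,L)$.

Fix the random bits. With probability at least $1-0.99^N$, the rule has a fault on the full instance. Choose one such fault. It persists after the deletion unless a deleted robot lies in the view of one of the at most two robots involved. By considering the first two coordinates, this has probability at most $2(2R+1)^2/(L'-4)^2$. The success probability is therefore at most
\[
0.99^N+\frac{2(2R+1)^2}{(L'-4)^2},
\]
which is less than $\frac12$ if $c$ is small enough.
\end{proof}

\section{Random Vacancies and Unknown Distances}\label{s:cubic}
In this section all sides of $G$ have length $m$. We first replace the spacing assumption by randomness.

\begin{theorem}[Random Vacancies]\label{t:random}
Fix $\rho\in(0,\frac12]$, and let $d\ge2$ be known. From an arbitrary full instance with $d_g\le d$, delete each robot independently with probability $\rho$. A light protocol solves the result in $O(d+(\log m)^{1/k})$ steps with probability at least $1-1/m$. Any protocol that succeeds with probability at least $\frac12$ for every such full instance needs $\Omega(d+(\log m)^{1/k})$ steps. The constants depend on $k$ and $\rho$.
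\end{theorem}
\begin{proof}
For $L\le m$, spacing $L$ fails with probability at most $2m^k(1-\rho)^{L^k}$. Apply Theorem~\ref{t:upper}(a) with $L$ a large multiple of $(\log m)^{1/k}$, or with $L=\infty$ if that value exceeds $m$.

For the lower bound, an exchange of two robots at distance $d$ gives $\tau\ge d$, since at least one of them survives with probability at least $\frac34$. Now let $m$ be large, and suppose that $R=2\tau\le c(\log m)^{1/k}$ for a small $c>0$. Fix the random bits of the protocol.

Let $D$ be a multiple of $21W$ of order $R^{k+2}$, with a large constant factor. Choose $m$ cubes of side $D$ that are pairwise more than $2R$ apart. Place $n=(D/(21W))^k$ gadgets in each cube, with disjoint regions inside the cube. By Lemma~\ref{l:linear}, the expected fraction of inconsistent gadgets in a cube $U$ exceeds $1/100$. So, with probability at least $1/200$, at least $n/200$ of them are inconsistent.

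In that case, the robots that start in $U$ have a fault on the full instance. Suppose otherwise. At any time, at most $2kRD^{k-1}$ of them are outside $U$, so at most that many vertices of $U$ are empty. By Lemma~\ref{l:necessary}, each inconsistent gadget has an empty vertex in its set $\Omega$ at one of the $R$ steps. Hence $n/200\le2kR^2D^{k-1}$, which is false for our choice of $D$.

A fault survives the deletion with probability at least $(1-\rho)^{2(2R+1)^k}\ge m^{-1/2}$. These events are independent for different cubes. The success probability is therefore at most $(1-m^{-1/2}/200)^m<\frac12$.
\end{proof}

\raf needs the bound $d$ in order to choose $T$. The next theorem gives the cost of not knowing it. For bounded $L$, it provides a constant-factor guarantee on each instance with no information about distances.

\begin{theorem}[Unknown Distances]\label{t:unknown}
Let $L\le m$. Given only $L$, a light protocol solves every instance $p$ with spacing $L$ in $O(\min\{m,d_g(p)L^k\})$ steps. Conversely, suppose that a deterministic protocol solves all instances with spacing $L$. Then, for every $d$, it needs $\Omega(\min\{m,dL^k\})$ steps on some instance of $\cP(d,L)$.
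\end{theorem}
\begin{proof}
The protocol runs in stages $s=0,1,\dots$. Stage $s$ uses cells of side $\ell_s=C2^sL^k$, where $C$ is a large integer. The last interval along each axis absorbs the remainder, so the partitions are nested. The invariant after stage $s$ is the following. Robots whose original distance is at most $2^s$ are at their goals, and all other robots are in their starting cells.

In stage $s$, a cell is visited by the nontrivial routes of $O(2^s\ell_s^{k-1})$ robots of original distance at most $2^s$. This count includes robots that were moved in earlier stages. In $X_I$ the cell has at least $(\ell_s/L)^k=C2^s\ell_s^{k-1}$ vacancies, which is enough for all of them. So the robots handled in this stage can follow their routes, one dimension at a time, by being exchanged with vacancies. Lemma~\ref{l:box} then restores the invariant in each cell.

We skip every box operation that has nothing to do, so nothing moves once the instance is solved. When the grid becomes a single cell, we route all robots at once. Stage $s$ takes $O(\min\{m,\ell_s\})$ steps, and summing over the stages gives the upper bound.

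For the lower bound, let the protocol solve $\cP(d,L)$ in $\tau$ steps. Since $\tau\ge d$, we may assume $L\ge12$. We may also assume $\tau\le m/20$. Put $h=\lfloor m/2\rfloor$ and $q=\lfloor L/3\rfloor$. In every line along the first coordinate $z$, shift the first $h$ positions cyclically forward by $d$. Delete the robots whose starting coordinates are all multiples of $q$. The goal vacancies are $q$-periodic on each of the ranges $[1,d]$, $[d+1,h]$ and $[h+1,m]$ of $z$, so the instance has spacing $L$. Only robots that start with $h-d<z\le h$ have to travel farther than $d$.

Consider the slab $|z-h|\le5\tau$. A robot that can cross its boundary by time $\tau$ has no long-distance robot within distance $2\tau$ of its start. Deleting all robots outside that neighborhood gives an instance of $\cP(d,L)$ and does not change the robot's first $\tau$ moves. So the robot is at its goal at time $\tau$.

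The slab has therefore gained all the robots of $d$ consecutive slices, which is at least $dm^{k-1}/2$ robots. It started with at most $(10\tau/q+1)(m/q)^{k-1}$ vacancies. Since $q\ge4$, this gives $\tau\ge dq^k/40$.
\end{proof}

\section{Discussion}\label{s:disc}
We close with the scope of the results.

\emph{The communication model}.
Our protocols place a processor at every vertex, as in a mesh network or an instrumented floor. On a full grid, the robots can play this role by handing over the state of each vertex as they move. We do not treat robots that must communicate across large empty areas without such support. The lower bounds apply to robots with any constant communication range. They also remain valid if adjacent robots may swap, since a fault involves only vertex collisions and missed goals.

\emph{Constants and obstacles}.
The constants in \raf are large and grow quickly with $k$. The rounding in Lemma~\ref{l:round} uses little about the grid. The lanes of Lemma~\ref{l:flow} do use its product structure, and we have not extended them to workspaces with obstacles.

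\emph{The spacing assumption}.
Theorem~\ref{t:upper}(a) needs vacancies in both configurations, whereas the protocol of Theorem~\ref{t:unknown} uses only those of $X_I$. We do not know the optimal time when $d$ is known and only $X_I$ has well-spread vacancies.

\begin{thebibliography}{99}
\bibitem{demaine} E.~D. Demaine, S.~P. Fekete, P.~Keldenich, H.~Meijer, and C.~Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch,'' \emph{SIAM Journal on Computing}, vol.~48, no.~6, 2019.
\bibitem{yu} J.~Yu, ``Constant factor time optimal multi-robot routing on high-dimensional grids in mostly sub-quadratic time,'' arXiv:1801.10465, 2018.
\bibitem{guo} T.~Guo and J.~Yu, ``Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time,'' arXiv:2201.08976, 2022.
\bibitem{polyomino} S.~P. Fekete, R.~Kosfeld, P.~Kramer, J.~Neutzner, C.~Rieck, and C.~Scheffer, ``Coordinated motion planning: Multi-agent path finding in a densely packed, bounded domain,'' arXiv:2409.06486, 2024.
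\bibitem{mcmanamon} L.~McManamon and J.~Yu, ``Makespan bounds for synchronous pebble motion on graphs,'' arXiv:2611.05839, 2026.
\bibitem{connected} S.~P. Fekete, P.~Kramer, C.~Rieck, C.~Scheffer, and A.~Schmidt, ``Efficiently reconfiguring a connected swarm of labeled robots,'' arXiv:2209.11028, 2022.
\bibitem{rajasekaran} S.~Rajasekaran and T.~Tsantilas, ``Optimal routing algorithms for mesh-connected processor arrays,'' \emph{Algorithmica}, vol.~8, 1992.
\bibitem{cheung} S.~Cheung and F.~C.~M. Lau, ``Mesh permutation routing with locality,'' \emph{Information Processing Letters}, vol.~43, 1992.
\bibitem{linial} N.~Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM Journal on Computing}, vol.~21, no.~1, 1992.
\bibitem{advice} P.~Fraigniaud, C.~Gavoille, D.~Ilcinkas, and A.~Pelc, ``Distributed computing with advice: Information sensitivity of graph coloring,'' \emph{Distributed Computing}, vol.~21, 2009.
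\bibitem{lcl} S.~Brandt, J.~Hirvonen, J.~H. Korhonen, T.~Lempi\"ainen, P.~R.~J. \"Osterg{\aa}rd, C.~Purcell, J.~Rybicki, J.~Suomela, and P.~Uzna\'nski, ``LCL problems on grids,'' arXiv:1702.05456, 2017.
\bibitem{index} D.~Gross, V.~Nesme, H.~Vogts, and R.~F. Werner, ``Index theory of one dimensional quantum walks and cellular automata,'' \emph{Communications in Mathematical Physics}, vol.~310, 2012.
\bibitem{blr} M.~Blum, M.~Luby, and R.~Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{Journal of Computer and System Sciences}, vol.~47, no.~3, 1993.
\bibitem{batcher} K.~E. Batcher, ``Sorting networks and their applications,'' in \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{thompson} C.~D. Thompson and H.~T. Kung, ``Sorting on a mesh-connected parallel computer,'' \emph{Communications of the ACM}, vol.~20, no.~4, 1977.
\end{thebibliography}
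\end{document}
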